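\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\proofpart}[2]{\medskip\noindent #1. \emph{#2}\par\smallskip}

\title{All Markov equilibria of a duopoly preemption game with two alternative investments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the investment game of Dahl and Stokkereit, in which two identical firms choose between two risky technologies and demand is a geometric Brownian motion with nonnegative drift. For a restricted range of parameters, they excluded pure symmetric equilibria and proposed one asymmetric equilibrium. For all parameters of their model, we show that each subgame has exactly one symmetric Nash equilibrium, even among history dependent mixed strategies. We also classify all Markov perfect equilibria, up to the assignment of roles in the preemption region. On each interval outside that region, the firms either play the symmetric equilibrium or take turns as the potential leader along a chain of territories. On a bounded interval where the symmetric equilibrium involves attrition, every finite number of turns occurs. On the unbounded interval there is a continuum of equilibria with infinitely many turns, and we find the growth rate of their thresholds and rents.
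\end{abstract}

\section{Introduction}

This paper determines the equilibria of the duopoly model of Dahl and Stokkereit~\cite{DS}. Two firms wait for the right moment to adopt one of two technologies. The first to invest earns a temporary monopoly benefit. The second observes how well the first has done, and then either copies at a discount or tries the other technology. Hence it is better to lead at some levels of demand and better to follow at others.

The main result of~\cite{DS}, Theorem 4.1 there, assumes that the monopoly benefit is large and that the follower's investment region is disconnected. It excludes pure symmetric subgame perfect equilibria and proposes one asymmetric equilibrium. We drop both assumptions and describe all symmetric equilibria and all Markov equilibria. Call a maximal interval of demand levels on which following is strictly better a \emph{zone}. Theorem~\ref{main} says the following.
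\begin{itemize}
\item Each subgame has exactly one symmetric Nash equilibrium in mixed strategies.
\item In a Markov perfect equilibrium, investment is immediate outside the zones. In each zone, play is either symmetric or given by a \emph{chain} of territories which belong to the two firms alternately. Every such choice gives an equilibrium.
\item A bounded zone in which the symmetric equilibrium involves attrition has chains of every finite length, and no equilibrium alternates infinitely often there.
\item The unbounded zone always has a continuum of infinite chains. If demand has drift $\alpha\ge0$ and volatility $\sigma$, their $k$th threshold is of order $k^{3\sigma^2/(\sigma^2+2\alpha)}$. The waiting firm's rent at these thresholds tends to zero exactly when $\alpha>\sigma^2/4$. For a large monopoly benefit we list all equilibria of this zone explicitly.
\end{itemize}
We also correct two points in~\cite{DS}. There can be three preemption intervals rather than two (Lemma~\ref{payoffs}), and the investment region of the asymmetric equilibrium must be made smaller (Remark~\ref{correction}).

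\subsection{Literature overview}

The treatment of simultaneous moves comes from Fudenberg and Tirole~\cite{FT}, and was adapted to stochastic games in~\cite{THK,RS}. Steg~\cite{Steg} constructs symmetric subgame perfect equilibria in general symmetric timing games. He derives their stopping rates from a Snell envelope, and bounds their payoffs by the value of stopping the minimum of the leader's and the follower's payoffs. The existence and form of our symmetric equilibrium are an instance of his results. Dai, Jiang and Wang~\cite{DJW} obtain a unique symmetric Markov equilibrium in an entry game where the follower has a cost advantage. Our uniqueness result needs neither the Markov property nor subgame perfection.

The closest work on asymmetric equilibria is D\'ecamps, Gensbittel and Mariotti~\cite{DGM1}. They study wars of attrition in which following is always weakly better and the leader's payoff is smooth, with a single stopping threshold. They represent Markov strategies by a closed set and a measure, discover equilibria with randomization in local time at alternating thresholds, and characterize mixed equilibria by a variational system. We use their representation. Our condition (A) below is a version of their system, and the alternative between continuous and alternating randomization also originates in their work. Here preemption is present, the leader's payoff has kinks, and a zone may contain several stopping intervals. Our main addition is to solve the system. We find a functional whose minimizers are equilibria with any prescribed number of alternations, and we construct the infinite chains and determine their asymptotics. The use of such a functional is modeled on Birkhoff's construction of periodic billiard orbits~\cite{Birkhoff}.

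General existence theorems for Markov equilibria in wars of attrition are proved in~\cite{DGM2,CS}. Christensen and Oli\'u~\cite{CO} construct families of symmetric equilibria in preemption games where the winner takes all. For the follower's problem we rely on D\'ecamps, Mariotti and Villeneuve~\cite{DMV}, and the reduction to concave functions is that of Dayanik and Karatzas~\cite{DK}.

\subsection{Structure of the paper}

Section~\ref{model} recalls the model, and Section~\ref{pay} establishes the properties of the payoff functions that we need. Section~\ref{game} defines the game and the chains, and then states and proves the theorem. Section~\ref{concl} concludes.

\section{The model}\label{model}

Under a probability measure $\mathbb P$, demand satisfies
\[
dZ_t=\alpha Z_t\,dt+\sigma Z_t\,dB_t .
\]
Both firms discount at rate $r$. Each may invest once, and earns nothing before doing so. A technology yields the flow $\pi_hZ_t$ or $\pi_lZ_t$, with probability $1/2$ each, independently of the other technology. Its quality becomes public when it is first adopted. An untried technology costs $\I$, and copying the leader costs $(1-\theta)\I$. The leader receives the additional flow $\xi Z_t$ for as long as it is alone. Throughout, we assume only that
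\begin{equation}\label{param}
0\le\alpha<r,\qquad \sigma,\xi,\I>0,\qquad 0<\theta<1,\qquad 0<\pi_l<\pi_h .
\end{equation}
Put $\delta=r-\alpha$ and $\bar\pi=(\pi_h+\pi_l)/2$. Let $\beta<0$ and $\gamma>1$ be the roots of $\frac12\sigma^2x(x-1)+\alpha x=r$, and set
\[
\eta=2-\gamma-\beta=1+2\alpha/\sigma^2\ge1 .
\]

\section{The payoff functions}\label{pay}

\subsection{The Cournot, follower and leader payoffs}

Simultaneous investment pays $C(z)=\bar\pi z/\delta-\I$. After a high and a low outcome, respectively, the follower's values are
\begin{align*}
F_H(z)&=\sup_\tau E^{\mathbb P}_z\big[e^{-r\tau}(\pi_hZ_\tau/\delta-(1-\theta)\I)\big],\\
F_L(z)&=\sup_\tau E^{\mathbb P}_z\big[e^{-r\tau}\max\{\pi_lZ_\tau/\delta-(1-\theta)\I,\ C(Z_\tau)\}\big].
\end{align*}
We use the known solution of these problems, see~\cite{DMV} and~\cite[Section 3.2]{DS}. Both functions are convex and $C^1$. After a high outcome the follower copies on $[z_H,\infty)$, where $z_H=\frac{\gamma}{\gamma-1}\delta(1-\theta)\I/\pi_h$. After a low outcome there are two cases.
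\begin{itemize}
\item If $(\bar\pi/\pi_l)^{\gamma/(\gamma-1)}<1/(1-\theta)$, the follower copies on $[z_1,z_2]$ and innovates on $[z_3,\infty)$, where $z_1=z_H\pi_h/\pi_l\le z_2<z_3$.
\item Otherwise the follower waits to innovate on $[z_3,\infty)$, where $z_3=\frac{\gamma}{\gamma-1}\delta\I/\bar\pi>z_H$.
\end{itemize}
Let $\tau_H,\tau_L$ be these investment times and put $M_j(z)=E_z^{\mathbb P}\int_0^{\tau_j}e^{-rt}Z_t\,dt$ for $j=H,L$. The follower's and the leader's payoffs are
\[
F=\tfrac12(F_H+F_L),\qquad L=C+\tfrac\xi2(M_H+M_L).
\]
After a low outcome, copying and innovating pay the same at $\hat z=\theta\I\delta/(\bar\pi-\pi_l)$. Hence $z_3\ge\hat z$, and
\begin{equation}\label{tail}
L=C,\qquad F-L=\tfrac12\theta\I\,(1+z/\hat z)\qquad\text{for }z\ge z_3 .
\end{equation}

\subsection{A change of scale}

The \emph{transform} of a function $U(z)$ is $u(y)=z^{-\beta}U(z)$, where $y=z^{\gamma-\beta}$. Let $\ell,f,c$ be the transforms of $L,F,C$, with value $0$ at $y=0$. The images $y_H,y_1,y_2,y_3$ of the follower's thresholds (only $y_H,y_3$ in the second case) cut $(0,\infty)$ into \emph{pieces}. Write
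\[
q=\frac{-\beta}{\gamma-\beta},\qquad p=\frac{1-\beta}{\gamma-\beta},\qquad s=(\gamma-\beta)\sigma .
\]
Then $0<q<p<1$, $z=y^{p-q}$ and $2p-1=\eta/(\gamma-\beta)>0$. If $\mathcal A$ is the generator of $Z$, then
\begin{equation}\label{gen}
(\mathcal A-r)U(z)=\tfrac12s^2y^{2-q}u''(y).
\end{equation}

We work on the canonical space, with the right continuous filtration of $Z$ augmented by the sets which are null on a finite horizon. Let $\mathbb Q$ have density $e^{-rt}(Z_t/Z_0)^\beta$ on $\mathcal F_t$. From now on $E$ denotes expectation under $\mathbb Q$. The process $Y=Z^{\gamma-\beta}$ is a driftless geometric Brownian motion under $\mathbb Q$, with volatility $s$ and $Y_\infty=0$, and
\[
E_z^{\mathbb P}[e^{-r\tau}U(Z_\tau);\tau<\infty]=z^\beta E_y[u(Y_\tau);\tau<\infty].
\]
We may therefore study the undiscounted game with state $Y$ and payoffs $\ell,f,c$. Note that $E_y\sup_tY_t^a=y^a/(1-a)$ for $0<a<1$. Together with (a) below, this justifies all uses of dominated convergence and optional sampling.

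\begin{lemma}\label{payoffs}
\begin{enumerate}
\item[(a)] We have $c\le\ell$ and $c<f$. All three functions are continuous and $O(y^q+y^p)$. Near zero $\ell<0$, and at infinity $\ell$ and $f$ are positive and of exact order $y^p$.
\item[(b)] The function $f$ is concave and $C^1$. It is linear on $[0,y_H]$ and strictly concave on $[y_H,\infty)$.
\item[(c)] The derivative $\ell'$ jumps upwards at each threshold. On each piece, $\ell$ and $f$ are linear combinations of powers of $y$, and
\begin{equation}\label{w}
w:=-\ell''=2s^{-2}y^{q-2}(\rho\, y^{p-q}-r\I).
\end{equation}
Here $\rho$ is $\bar\pi$ plus $\xi/2$ for each outcome after which the follower waits on that piece.
\item[(d)] The set $P=\{y>0:\ell\ge f\}$ consists of at most three compact intervals in $(0,y_3)$, and $\{\ell=f\}$ is finite. Three intervals can occur.
\end{enumerate}
\end{lemma}

\begin{proof}
Copying at once shows that $F\ge C+\theta\I$. The rest of (a) follows from~\eqref{tail}, $L(0+)=-\I$ and linear growth.

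By~\eqref{gen}, the transforms of the optimal stopping values $F_H,F_L$ are concave, and affine where the follower waits. For $z>z_H$ we have $(r-\mathcal A)F_H=\pi_hz-r(1-\theta)\I>0$, because $r>\alpha\gamma$. This gives (b).

The function $M_j$ vanishes where the follower invests, and solves $(r-\mathcal A)M_j=z$ elsewhere. On each waiting interval its transform is thus strictly concave, with value zero at the ends. This gives (c).

On each of the first two pieces, each $M_j$ is zero or of the form $z/\delta-\text{const}\cdot z^\gamma$ with a positive constant. So $L-F$ is strictly concave in $z$ on each of them. On $[z_1,z_2]$ and $[z_3,\infty)$ we have $L=C<F$. On $[z_2,z_3]$, the function $L-F$ is a combination of $z^\beta,1,z,z^\gamma$. It has at most three zeros counted with multiplicity, and in fact at most two, since it is negative at both ends. This proves the first sentence of (d).

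For three intervals, take $\alpha=\sigma^2=\frac12$, $r=\frac32$, $\pi_h=4$, $\pi_l=1$, $(1-\theta)\I=2$ and $\theta\I=3\xi/8$, with $\xi$ large. We are in the first case, with $\gamma=2$, $\beta=-3$, $z_H=1$ and $z_1=4$. On $(0,4]$,
\[
2(L-F)=\xi\big[z(1-z)^++z(1-\tfrac z4)-\tfrac34\big]-2\big((1-z)^+\big)^2-\tfrac18(4-z)^2 .
\]
This is positive at $z=0.8$ and $z=2$, and negative at $z=1$ and $z=4$. Next, the transformed payoffs of copying and innovating are $y^{4/5}-2y^{3/5}$ and $\frac52y^{4/5}-\I y^{3/5}$. They have a common tangent, touching at $y_2$ and $y_3$. Their slopes differ by $0.3/\hat z$ where they cross, and their second derivatives are at least $-0.4y^{-6/5}$. Hence $0.3/z_3\le2(1/z_2-1/z_3)$, that is, $z_3\ge1.15z_2$. At $z=z_3/1.1$, scaling gives $M_L\ge c_0z_3$ with $c_0>0$ independent of $\xi$, while $2(F-C)\le1.5z+2\I\le6z_3$. So $L>F$ there for large $\xi$.
\end{proof}

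\subsection{The concave envelope}

We call $P$ the \emph{preemption region}. The \emph{zones} are the components of $(0,\infty)\setminus P$. There are at most four, and one is unbounded. Let $v$ be the least concave majorant of $\ell\wedge f$ on $[0,\infty)$, and define the \emph{attrition set}
\[
K=\{y>0: v(y)=\ell(y)<f(y)\}.
\]
Since $f$ is concave, $v\le f$, with equality on $P\cup\{0\}$. The function $v$ is continuous and increasing, and affine on the components of $\{v>\ell\wedge f\}$.

\begin{lemma}\label{envelope}
The set $K$ is a finite union of intervals, some of which may be points. It is bounded away from zero and contains no threshold, and $K\cap[y_3,\infty)=[y_*,\infty)$ for some $y_*>y_3$. We have $w>0$ on $K$. On each zone $v$ is $C^1$, and $\nu:=-v''=w1_K\,dy$.
\end{lemma}

\begin{proof}
Let $x\in K$. Then $\ell'(x-)\ge v'(x-)\ge v'(x+)\ge\ell'(x+)$, so $x$ is not a threshold and $v$ is differentiable at $x$. Near $x$, the function $\ell$ lies below its tangent. If $w(x)\le0$, then~\eqref{w} makes $\ell$ strictly convex just left of $x$, which is impossible. Thus $\ell$ is strictly concave from $x$ to the right end of its piece. It follows that the points of $K$ in a given piece and zone form an interval. Finally, $v\ge0>\ell$ near zero, and $K$ is unbounded because a function of order $y^p$ is not affine on a half-line.
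\end{proof}

Let $T_x$ denote the tangent to $v$ at $x$. For $b<a$ in the same zone,
\begin{equation}\label{taylor}
T_a(b)-v(b)=\int_b^a(x-b)\,\nu(dx),\qquad T_b(a)-v(a)=\int_b^a(a-x)\,\nu(dx).
\end{equation}
The same holds at the ends of the zone, with one-sided tangents.

\section{The stochastic game}\label{game}

\subsection{Defining the game}

Throughout, $\{i,j\}=\{1,2\}$. A \emph{plan} is a pair $(G,\kappa)$ of $[0,1]$-valued processes. The process $G$ is adapted, nondecreasing and right continuous, with $G_{0-}=0$ and $G_\infty=1$. We write $\Gamma=1-G$. The firm privately draws a uniform $u\in(0,1)$ and moves at $\tau(u)=\inf\{t:G_t>u\}$, unless its rival has moved before. If nobody moves in finite time, both get zero. A plan is \emph{pure} if $G$ takes only the values $0$ and $1$.

The progressively measurable \emph{intensity} $\kappa$ settles ties. If both firms move at once, a firm with intensity $\kappa$ facing intensity $\kappa'$ receives
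\begin{equation}\label{tie}
W(\kappa,\kappa')=f+\frac{\kappa\,[(1-\kappa')\ell+\kappa'c-f]}{\kappa+\kappa'-\kappa\kappa'},\qquad W(0,0)=\frac{\ell+f}2 .
\end{equation}
The first formula is the rule of~\cite{FT,DS}, rearranged, and the strategies of~\cite{DS} are pure plans. We impose no path regularity on $\kappa$. When both intensities vanish we choose the leader by a fair coin, as the rule of~\cite{DS} does for identical strategies. The proofs also apply to any other choice of a single leader which treats identical plans equally.

The two payoffs in a tie add up to at most $\ell+f$, and $W\le f$ wherever $\ell\le f$. On $P$,
\[
\kappa^*=\frac{\ell-f}{\ell-c}\quad\text{satisfies}\quad W(\kappa,\kappa^*)=f\ \text{ for all }\kappa .
\]
Given the path of $Y$, moving at time $t$ with intensity $x$ against $(G,\kappa)$ pays
\begin{equation}\label{R}
R_t+\Delta G_t\,\big(W(x,\kappa_t)-f\big)(Y_t),\qquad R_t:=\int_{[0,t]}f(Y)\,dG+\Gamma_t\,\ell(Y_t).
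\end{equation}

Subgames start at stopping times, and their payoffs are conditional expectations. As in~\cite{RS}, a \emph{subgame perfect equilibrium} prescribes a Nash equilibrium in every subgame, consistently with Bayes' rule. An equilibrium is \emph{symmetric} if the firms use the same plan.

Let $\Lambda^x$ be the local time of $Y$ at $x$, and put $H^\mu_t=\frac12\int\Lambda^x_t\,\mu(dx)$. The It\^o--Tanaka formula reads $du(Y)=u'(Y)\,dY+dH^{u''}$. A \emph{Markov strategy} consists of a closed set $S\subset(0,\infty)$, a locally finite measure $\mu$ on its complement, and a Borel function $\kappa$. It prescribes the intensity $\kappa(Y_t)$ and
\[
\Gamma_t=1_{\{t<\tau_S\}}\exp(-H^\mu_t),
\]
where $\tau_S$ is the entrance time of $S$. Every Markovian randomized stopping time has this form~\cite[Theorem 1]{DGM1}. A \emph{Markov perfect equilibrium} is a pair of Markov strategies which, from every initial state, is a Nash equilibrium against all plans. By the strong Markov property it is subgame perfect.

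We shall see that $P\subset S_1\cup S_2$ in any such equilibrium. We therefore describe it by its \emph{play in the zones}, meaning the sets $S_i\setminus P$ and the measures $\mu_i$ outside $S_1\cup S_2$.

\subsection{Chains}

Fix a zone $J=(e,e')$. Consider $n\in\{1,2,\dots,\infty\}$ intervals $X_k=[a_k,b_k]$, called \emph{territories}, which are owned by the two firms alternately and satisfy
\[
e=a_1<b_1<a_2\le b_2<a_3\le b_3<\cdots .
\]
If $n<\infty$ we require $a_n<b_n=e'$. If $n=\infty$ we require $e'=\infty$ and $a_k\to\infty$. The intervals $(b_k,a_{k+1})$ are the \emph{gaps}. Put
\[
\varphi_k=\min\{T_{b_{k-1}},\,f,\,T_{a_{k+1}}\},
\]
leaving out the first tangent if $k=1$ and the last if $k=n$. The territories form a \emph{chain} if:
\begin{enumerate}
\item[(C1)] on each gap $(b_k,a_{k+1})$, both $T_{b_k}$ and $T_{a_{k+1}}$ lie strictly above $v$;
\item[(C2)] $\varphi_k(a_k)=T_{b_{k-1}}(a_k)$ for $k>1$, and $\varphi_k(b_k)=T_{a_{k+1}}(b_k)$ for $k<n$;
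\item[(C3)] $\varphi_k=f$ on $\supp(\nu|_{X_k})$ for all $k$.
\end{enumerate}
By (C1), the ends of the gaps lie in $K$. A single territory covering $J$ is always a chain.

A chain \emph{generates} a pair $(v_1,v_2)$ on $J$ as follows. The function of the owner of $X_k$ is $v$ on $X_k$, continued along its tangents over the adjacent gaps. The rival's function on $X_k$ equals $\varphi_k$ at the \emph{nodes}, by which we mean the finite ends of $X_k$ and the points of $\supp(\nu|_{X_k})$. It is also required to be continuous, concave, at most $\varphi_k$, and affine off $K$. Linear interpolation between the nodes meets these requirements. It is the only choice unless $K$ has an isolated point in the interior of $X_k$, in which case we allow all choices.

\subsection{The equilibria for arbitrary parameters}

\begin{theorem}\label{main}
Assume~\eqref{param}.
\begin{enumerate}
\item[(i)] Every subgame has exactly one symmetric Nash equilibrium, up to null sets and the values of $\kappa$ where $G$ does not jump. Until $Y$ enters $P$, each firm invests at the hazard rate
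\[
\lambda=\frac{\rho z-r\I}{F(z)-L(z)}\,1_K(y).
\]
On entering $P$, both move with intensity $\kappa^*$. This is a Markov perfect equilibrium with value $v$. In particular, no pure symmetric subgame perfect equilibrium exists.

\item[(ii)] In every Markov perfect equilibrium, $P\subset S_1\cup S_2$. On each zone, either both firms have the value $v$, or their values $(v_1,v_2)$ are generated by a chain. Conversely, any such choices, made independently in the zones, come from a Markov perfect equilibrium. The values determine the play in the zones through
\begin{equation}\label{strat}
S_i\setminus P=\{v_i=\ell<f=v_j\},\qquad \mu_i=1_{\{v_i=\ell\}}\,\frac{-v_j''}{f-v_j}.
\end{equation}

\item[(iii)] A bounded zone $J$ with $\nu(J)>0$ has a chain with exactly $n$ territories for every integer $n\ge1$. Different chains give different equilibria.

\item[(iv)] The unbounded zone has a continuum of infinite chains. In every infinite chain, the territories are eventually points $x_k$, at which the owner invests at a finite positive rate in local time, and
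\begin{equation}\label{rec}
\int_{x_{k-1}}^{x_{k+1}}(x-x_k)\,w(x)\,dx=0 .
\end{equation}
Let $\zeta_k$ be the demand level corresponding to $x_k$, and let $\Delta_k$ be the excess of the rival's value at $\zeta_k$ over the symmetric value, in the original units. For a constant $c_1>0$ depending on the chain,
\begin{equation}\label{asy}
\zeta_k\sim c_1k^{3/\eta},\qquad \Delta_k\sim\frac{9\bar\pi}{\sigma^2\eta^2}\,\frac{\zeta_k}{k^2}.
\end{equation}

\item[(v)] Let $\xi$ be sufficiently large, the other parameters being fixed. Then the only finite chains of the unbounded zone have one territory. Its infinite chains correspond one-to-one to the choices of a first owner and of a pair $(b,h)$ with
\[
b=y_*,\ \ 0<h\le(f-\ell)(y_*)\qquad\text{or}\qquad b>y_*,\ \ h=(f-\ell)(b).
\]
The first territory ends at $x_1=b$. The others are the points $x_2<x_3<\cdots$ given by $T_{x_2}(b)=\ell(b)+h$ and~\eqref{rec}.
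\end{enumerate}
\end{theorem}

\begin{proof}
Call a pair of concave functions $v_1,v_2$ on $[0,\infty)$ \emph{admissible} if $v\le v_i\le f$ and, on the zones,
\begin{equation}
v_i''\ \text{ is carried by }\ \{v_j=\ell\}\cup\{v_i=\ell,\ v_j=f\},\qquad i=1,2. \tag{A}
\end{equation}
Put $g=f-v$. The proof has six parts. Parts 1--3 give (ii), part 4 gives (iii), part 5 gives (iv) and (v), and part 6 gives (i).

\proofpart{1}{A Markov perfect equilibrium gives an admissible pair:}

Let $V_1,V_2$ be the equilibrium values, and put $v_i=V_i\wedge f$ and $S=S_1\cup S_2$. Firm $i$ can obtain $\ell$ off $S_j$ by moving, and $f$ on $S_j$ by waiting. So $v_i\ge\ell\wedge f$.

Let $\tau$ be the exit time of a compact interval around $y$. Firm $i$ can wait until $\tau$ and then resume its strategy. Since $f(Y)$ is a supermartingale,
\begin{align*}
V_i(y)&\ge E_y\Big[\int_{[0,\tau)}f(Y)\,dG^j+\Gamma^j_{\tau-}V_i(Y_\tau)\Big]\\
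&\ge E_y\big[G^j_{\tau-}f(Y_\tau)+\Gamma^j_{\tau-}V_i(Y_\tau)\big]\ge E_yv_i(Y_\tau).
\end{align*}
Also $f(y)\ge E_yv_i(Y_\tau)$. Hence $v_i$ is concave, and $v\le v_i\le f$.

At a point of $S_1\cap S_2$ we have $2f\le V_1+V_2\le\ell+f$, so the point lies in $P$. Therefore
\begin{equation}\label{onS}
(V_i,V_j)=(\ell,f)\quad\text{on }S_i\setminus P .
\end{equation}

Let $D$ be a component of the complement of $S$. By the Feynman--Kac formula, $V_i$ is continuous on $D$ and
\[
V_i''=(V_i-\ell)\mu_i+(V_i-f)\mu_j .
\]
For an interval inside $D$, the It\^o--Tanaka formula shows that the deviation above gains $E_y\int_0^\tau\Gamma^j\,(V_i-\ell)(Y)\,dH^{\mu_i}$. As $V_i\ge\ell$ on $D$, we conclude that
\begin{equation}\label{ode}
(V_i-\ell)\mu_i=0,\qquad V_i''=(V_i-f)\mu_j\qquad\text{on }D .
\end{equation}
In particular, $(V_i-f)^+$ is convex on $D$.

Let $y$ tend to an end $b\in S$ of $D$. The game ends no later than the hitting time of $b$, so $\limsup(V_1+V_2)(y)\le\ell(b)+f(b)$. Since $V_j\ge\ell$, this gives $(V_i-f)^+\to0$ at $b$. Moreover $(V_i-f)^+=O(y^q+y^p)$, which vanishes at zero and is sublinear at infinity. By convexity $(V_i-f)^+=0$. Thus $\ell\le V_i=v_i\le f$ on $D$, and (A) follows from~\eqref{onS} and~\eqref{ode}.

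We claim that no $x\in D$ has both $v_i(x)=\ell(x)$ and $v_j(x)=f(x)$. Otherwise, by~\eqref{ode}, the process $\exp(-H^{\mu_i})(f-v_j)(Y)$ started at $x$ is a nonnegative local supermartingale in $D$ with initial value zero. Hence $v_j=f$ on $D$. By~\eqref{ode} again, $f$ is affine on $D$, so the right end $b$ of $D$ satisfies $b\le y_H$. On $D$, the measure $\mu_j$ is carried by $\{\ell=f\}$, where $v_i=f$. So $v_i$ is affine on $D$ and touches $\ell$ from above at $x$. Then $w(x)\ge0$, and $\ell$ is strictly concave on $[x,b]$ by~\eqref{w}. This gives $\ell(b)<v_i(b)\le f(b)=v_j(b)$, contradicting~\eqref{onS}.

On $D\cap P$ we would have $\ell=v_1=v_2=f$, so the claim gives $P\subset S$. Together with~\eqref{onS} and~\eqref{ode}, it also gives~\eqref{strat}.

\proofpart{2}{An admissible pair gives a Markov perfect equilibrium:}

Let $S_i=P\cup\{v_i=\ell,\ v_j=f\}$, and define $\mu_i$ off $S_i$ by~\eqref{strat}. This measure is locally finite, since $f-v_j$ is continuous and positive on the relatively closed set $\{v_i=\ell\}\setminus S_i$. Let the intensity be $\kappa^*$ on $P$ and $1$ elsewhere. Consider
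\[
\Xi_t=\int_{[0,t]}f(Y)\,dG^j+\Gamma^j_t\,v_i(Y_t).
\]
As $v_i=f$ on $S_j$, this process does not jump at $\tau_{S_j}$, and it is constant afterwards. Before that time its finite variation part is $\int\Gamma^j\,dH^m$, where
\[
m=v_i''+(f-v_i)\mu_j=1_{\{v_j\ne\ell\}}\,v_i''\le0 .
\]
By (A), $m$ is carried by $S_i$. So $\Xi$ is a uniformly integrable supermartingale, and a martingale up to $\tau_{S_i}$.

The payoff~\eqref{R} of moving at $t$ is at most $\Xi_t$, so no plan earns more than $v_i(y)$. The prescribed plan moves no later than $\tau_{S_i}$, and only in $P$, in $\{v_i=\ell<f\}$, or at infinity. In each case~\eqref{R} equals $\Xi_t$. Hence this plan earns $v_i(y)$.

\proofpart{3}{The admissible pairs are those described in (ii):}

Admissibility can be checked zone by zone. Indeed, concave functions on the zones which lie below $f$ and meet it at the finite ends combine with $f|_P$ into a concave function. The pair $(v,v)$ is admissible.

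Take a pair generated by a chain. By (C2), the rival's function on $X_k$ joins the neighboring tangents continuously. It lies below them, so the result is concave. It is at least $v$, because this holds at the nodes and $v$ is affine between them. Both functions are at most $f$ on the territories, and hence on the gaps. The rival's function bends only in $K\cap X_k$, where the owner's equals $\ell$. The owner's bends only on $\supp(\nu|_{X_k})$, where the rival's equals $f$ by (C3). So the pair is admissible.

At nodes in $J$ we have $\varphi_k>v$. If $\nu(J)>0$, it follows that $\{v_i=v\}\cap J$ is exactly the part of $J$ owned by firm $i$. The pair then determines the chain.

Conversely, take an admissible pair which differs from $(v,v)$ on $J$. Put $N_i=\{y\in J:v_i=v\}$. We use two facts.
\begin{itemize}
\item[(F1)] If $x\in N_i$, then $T_x$ is also the tangent to $v_i$ at $x$. So $v_i\le T_x$, and $v_i=v$ wherever $T_x=v$.
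\item[(F2)] By (A), both functions are affine on any interval in $J$ missing $N_1\cup N_2$. Such an interval is bounded, since $v_i$ has order $y^p$. Moreover, if $v_i=v$ at both ends of an interval whose interior lies in $J\setminus N_j$, then $v_i=v$ throughout, because chords lie below $v$.
\end{itemize}
Let $O$ be a component of $J\setminus(N_1\cap N_2)$. At its finite ends $v_1=v_2=v$. In $O$, the sets $N_1$ and $N_2$ are disjoint and relatively closed. By (F2) their union is nonempty, and its components are locally finite and alternate between the firms. Call these components territories. On a gap $(b,a)$ between two of them, the two functions are $T_b$ and $T_a$.

\emph{The territories do not accumulate at a finite end $x^*$ of $O$.} Suppose they do. The ends of the gaps lie in $K$ by (F1). By Lemma~\ref{envelope}, $x^*>0$ and a one-sided neighborhood of $x^*$ in $O$ lies in $K$. We work in that neighborhood. Put $h=\max(v_1,v_2)-v$, so that $0<h\le g$. The values of $h$ at the ends of a gap are given by~\eqref{taylor}, and tend to zero as the gaps approach $x^*$. By (A), $h=g$ on every territory which is not a point.

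By~\eqref{w}, $w'/w$ is bounded below near $x^*$. It is also bounded above if $x^*$ is approached from the left. Hence, for some $M$, the function $w(y)e^{M|y-x^*|}$ decreases as $y$ moves towards $x^*$. Its barycenter on a gap lies in the half farther from $x^*$. If $x,x'$ are the ends of a gap and $x'$ is the nearer to $x^*$, then~\eqref{taylor} yields
\begin{equation}\label{gronwall}
h(x')\ge e^{-M|x-x'|}h(x).
\end{equation}

All territories close to $x^*$ are points. If $g(x^*)>0$, this follows from $h\to0$. If $g(x^*)=0$, then $g$ extends analytically across $x^*$ and is not identically zero, so $|g'/g|\to\infty$. Thus $g(x')<e^{-M|x-x'|}g(x)$ near $x^*$, and $h(x)=g(x)$ would give $h(x')>g(x')$, which is impossible. We can therefore multiply~\eqref{gronwall} over consecutive gaps. Their total length is finite, so $h$ stays away from zero, a contradiction.

\emph{We have $O=J$.} By (F2), the first territory, owned by $i$ say, extends to the left end $o$ of $O$. Suppose $o\in J$. Then $o\in N_j$, and by (F1) $v$ is not affine on any interval $(o,o+\varepsilon)$. By (A) there are points arbitrarily close to $o$ with $v_i=\ell$ and $v_j=f$. This contradicts $v_i(o)=v_j(o)$. The same argument applies to a finite right end of $O$. If $O$ is unbounded and has a last territory, that territory is unbounded by (F2).

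Now (C1) follows from (F1). On $X_k$, the rival's function is at most $\varphi_k$ by concavity. It meets the neighboring tangents at the ends, and by (A) it equals $f$ on $\supp(\nu|_{X_k})$ and is affine off $K$. So (C2) and (C3) hold, and the chain generates the pair.

\proofpart{4}{A bounded zone with attrition has chains of every length:}

Fix $n\ge2$. On the compact set $e=a_1\le b_1\le a_2\le\dots\le a_n\le b_n=e'$, minimize the continuous function
\begin{equation}\label{action}
\mathcal E=\sum_{k=1}^n\int_{a_k}^{b_k}g\,d\nu+\sum_{k=1}^{n-1}\ \iint_{b_k<x<x'<a_{k+1}}(x'-x)\,\nu(dx)\,\nu(dx').
\end{equation}

At a minimizer every gap has positive $\nu$-mass. Otherwise, merge a null gap with its two neighbors. This leaves $n-1$ territories and does not change $\mathcal E$. If some gap has positive mass, insert a one-point territory which splits that mass. This strictly lowers $\mathcal E$. If no gap has positive mass, open a gap of length $\varepsilon$ and mass $m>0$ around an interior point of $K$ inside a territory. This changes $\mathcal E$ by at most $\varepsilon m^2-m\min g$, with the minimum taken over the new gap, and this is negative for small $\varepsilon$. Both cases contradict minimality.

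Enlarge each territory over the adjacent $\nu$-null intervals. We still have a minimizer, and (C1) now holds.

We next move endpoints so as to transfer a small mass, located near a point $x$, between neighboring terms of~\eqref{action}. By~\eqref{taylor}, the cost per unit of mass is, to first order,
\[
\begin{array}{ll}
f(x)-v(x)&\text{in a territory},\\
T_b(x)-v(x)&\text{at the right end of a gap starting at }b,\\
T_a(x)-v(x)&\text{at the left end of a gap ending at }a.
\end{array}
\]
Extending $X_k$ into an adjacent gap cannot lower $\mathcal E$. Hence
\begin{equation}\label{cap}
T_{b_{k-1}}(a_k)\le f(a_k)\quad(k>1),\qquad T_{a_{k+1}}(b_k)\le f(b_k)\quad(k<n).
\end{equation}
The left sides strictly exceed $v$, while $f=v$ at $e$ and $e'$. So all ends of gaps lie in $J$, and therefore in $K$.

Suppose $\nu(X_k)=0$, so that (C3) is void. If $k=1$ or $k=n$, then (C2) is~\eqref{cap}. Otherwise, replace $X_k$ by a point just right of $b_k$, or just left of $a_k$. This transfers mass between the two gaps, and gives
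\[
T_{b_{k-1}}(b_k)\ge T_{a_{k+1}}(b_k),\qquad T_{a_{k+1}}(a_k)\ge T_{b_{k-1}}(a_k).
\]
Together with~\eqref{cap}, this is (C2).

Suppose $\nu(X_k)>0$, and let $[x,x']$ be the convex hull of $\supp(\nu|_{X_k})$. For $k>1$, transferring mass near $x$ to the left gap gives $T_{b_{k-1}}(x)\ge f(x)$. The function $T_{b_{k-1}}-f$ is convex and negative at $b_{k-1}$, so it is nonnegative on $[x,\infty)$. In the same way $T_{a_{k+1}}\ge f$ on $[0,x']$ for $k<n$. This gives (C3), and with~\eqref{cap} also (C2). So the minimizer is a chain.

\proofpart{5}{The unbounded zone:}

Let $y_*\le b<a$, and let $m$ be the barycenter of $w$ on $[b,a]$. Since $p>1/2$, formula~\eqref{w} shows that $y^{3/2}w(y)$ is strictly increasing on $[y_*,\infty)$. The barycenter of $y^{-3/2}$ on $[b,a]$ is $\sqrt{ab}$, so
\begin{equation}\label{bary}
m>\sqrt{ab}.
\end{equation}
By~\eqref{tail}, $g(y)/\sqrt y$ is a positive multiple of $(1+z/\hat z)z^{-1/2}z^{\alpha/\sigma^2}$ on $[y_*,\infty)$. This is nondecreasing for $z\ge\hat z$. Using~\eqref{taylor}, we obtain
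\begin{equation}\label{contract}
\frac{T_b(a)-v(a)}{T_a(b)-v(b)}=\frac{a-m}{m-b}<\sqrt{\frac ab}\le\frac{g(a)}{g(b)} .
\end{equation}
Thus $T_a(b)\le f(b)$ implies $T_b(a)<f(a)$.

Suppose a chain has a gap in $[y_*,\infty)$. By~\eqref{contract} and (C3), the next territory is a point, and so it is not the last. By induction, the chain is infinite and all later territories are points $x_k$ with
\[
T_{x_{k-1}}(x_k)=T_{x_{k+1}}(x_k)<f(x_k).
\]
By~\eqref{taylor} the equality is~\eqref{rec}. By~\eqref{strat} the owner's measure has a finite positive atom at $x_k$.

\emph{Construction.} Take $x_1=b\ge y_*$ and $0<h\le g(b)$. Since $\int^\infty xw(x)\,dx=\infty$, the equation $T_{x_2}(b)=\ell(b)+h$ and then~\eqref{rec} determine a unique increasing sequence. It tends to infinity, since a finite limit is excluded by~\eqref{gronwall} as in part 3. The territories $[e,b],\{x_2\},\{x_3\},\dots$ satisfy (C1), and (C2) follows from~\eqref{contract}. If $h=g(b)$, the convex function $T_{x_2}-f$ vanishes at $b$ and is negative at $x_2$. It is then nonnegative on $[e,b]$, so (C3) holds. Every $b\ge y_*$ thus gives an infinite chain.

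\emph{Large $\xi$.} The transform of $M_H+M_L$ does not depend on $\xi$. On some interval $[y',y_3)$ it is positive, with derivative bounded above by a negative constant. For large $\xi$ we therefore have $y'\in P$ and $\ell'<0$ on $[y',y_3)$. As $v$ is increasing, $K\cap J=[y_*,\infty)$. Every chain with more than one territory then has $b_1\ge y_*$, and so has the form just constructed. Condition (C3) is void if $b=y_*$, and forces $h=g(b)$ if $b>y_*$. This proves (v).

\emph{Asymptotics.} Put $d_k=\log(x_{k+1}/x_k)$ and $\varepsilon_k=r\I x_k^{q-p}/\bar\pi$, so that $\varepsilon_k\to0$. By~\eqref{bary}, $d_k$ is decreasing. Substituting $x=x_ke^u$ in~\eqref{rec} gives
\[
\int_{-d_{k-1}}^{d_k}\sinh(u/2)\,e^{(p-1/2)u}\big(1-\varepsilon_ke^{(q-p)u}\big)\,du=0 .
\]
If $d_k$ had a positive limit, the integral would have a positive limit, since $p>1/2$. So $d_k\to0$. The integrand is a positive multiple of $u+(p-\frac12+O(\varepsilon_k))u^2+O(u^3)$. With $\chi=(2p-1)/3$, integration gives
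\[
d_k^2-d_{k-1}^2=-(\chi+O(\varepsilon_k))(d_k^3+d_{k-1}^3)+O(d_{k-1}^4),
\]
and hence
\begin{equation}\label{logd}
\log(d_k/d_{k-1})=-\chi d_{k-1}+O(d_{k-1}^2+\varepsilon_kd_{k-1}).
\end{equation}
It follows that $1/d_k-1/d_{k-1}\to\chi$, so $d_k\sim1/(\chi k)$ and $\sum d_k^2<\infty$. Comparison with $\int^\infty x^{q-p-1}dx$ gives $\sum\varepsilon_kd_{k-1}<\infty$. Summing~\eqref{logd} now shows that $d_kx_k^\chi$ has a finite positive limit. Since $x_k^\chi=\zeta_k^{\eta/3}$, this is the first relation in~\eqref{asy}. The second follows from~\eqref{taylor}, \eqref{w} and $s\chi=\sigma\eta/3$:
\[
\Delta_k=x_k^{-q}\big(T_{x_{k+1}}(x_k)-v(x_k)\big)\sim\tfrac12x_k^{2-q}w(x_k)d_k^2\sim\frac{\bar\pi\zeta_k}{s^2\chi^2k^2}.
\]

\proofpart{6}{The symmetric Nash equilibrium is unique:}

Part 2, applied to $(v,v)$, gives the equilibrium described in (i). Let $(G,\kappa)$ be any symmetric Nash equilibrium, with payoff $V$. We treat the game starting at time zero. For other subgames the argument is the same, conditionally on the past.

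Moving at $\tau+\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $V\ge ER_\tau$ for every stopping time $\tau$. By~\eqref{tie}, $W(\kappa,\kappa)>f$ implies $W(1,\kappa)>W(\kappa,\kappa)$. So $W(\kappa,\kappa)\le f$ at the jumps of $G$, and~\eqref{R} gives
\[
V\le\int_0^1ER_{\tau(u)}\,du\le V .
\]
Consequently $W(\kappa,\kappa)=f$ at the jumps. This means that at finite times $G$ jumps only when $Y\in P$, and that $\kappa=\kappa^*$ then. Also $ER_{\tau(u)}=V$ for almost every $u$. Since $\Gamma_{\tau(u)}\le1-u$, letting $u\uparrow1$ gives $ER_\infty=V$.

Never moving is therefore optimal. So the continuous martingale $\bar R_t=E[R_\infty|\mathcal F_t]$ dominates $R$, with equality $dG$-almost everywhere. Put
\[
N_t=\bar R_t-\int_{[0,t]}f(Y)\,dG=E\Big[\int_{(t,\infty)}f(Y)\,dG\,\Big|\,\mathcal F_t\Big]\ge0 .
\]
As $f(Y)$ is a supermartingale, $\Gamma\ell(Y)\le N\le\Gamma f(Y)$. Let $\tau_0=\inf\{t:\Gamma_t=0\}$. If $\tau_0=0$, then $Y_0\in P$ and we are done. Otherwise, on $[0,\tau_0)$ the process $U=N/\Gamma$ satisfies $\ell(Y)\le U\le f(Y)$, and $U=\ell(Y)$ holds $dG$-almost everywhere. Integration by parts gives
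\[
dU=\frac{d\bar R}{\Gamma_-}-dA,\qquad dA=(f-\ell)(Y)\,\frac{dG}{\Gamma_-}.
\]
The process $A$ is nondecreasing. It is continuous, because $G$ jumps before $\tau_0$ only where $\ell=f$. Since $U\ge0$, we have $A_{\tau_0-}<\infty$.

If $\tau_0<\infty$, then $\ell(Y_{\tau_0})=f(Y_{\tau_0})$. Otherwise $\ell<f$ there, so $\Gamma$ would reach zero continuously and $A$ would diverge. Hence $U-v(Y)\to0$ as $t\uparrow\tau_0$. This also holds if $\tau_0=\infty$.

The finite variation part of $U-v(Y)$ is $H^{-v''}-A$. The first term grows only when $v(Y)=\ell(Y)\le U$. The second grows only when $U=\ell(Y)\le v(Y)$. By Tanaka's formula, $|U-v(Y)|$ is a local submartingale on $[0,\tau_0)$. It is dominated by an integrable variable and tends to zero, so it vanishes. Therefore $A=H^{-v''}$, which means that
\begin{equation}\label{hazard}
dG/\Gamma_-=\lambda\,dt\qquad\text{for }t<\tau_0\text{ with }Y_t\notin P .
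\end{equation}

We have shown that $\tau_0\ge\tau_P$, and it remains to prove equality. Let $x=Y_{\tau_P}$. If $x$ is in the closure of $\{\ell>f\}$, then $Y$ enters that set immediately, so $\tau_0=\tau_P$. Otherwise $x$ is an isolated point of $P$. It is not a threshold, and $\ell,v,f$ have a common tangent at $x$.

We claim that $K$ contains a right neighborhood of $x$. If not, $v$ follows the common tangent up to the next point $x'$ where $v=\ell\wedge f$. This forces $f=v$ to be affine on $[x,x']$, so $x'\le y_H$ and $\ell(x')\ge f(x')$. But $w(x)\ge0$, so $\ell$ is strictly concave on $[x,x']$, a contradiction.

On this neighborhood, $w(y)\ge\text{const}\cdot(y-x)$ with a positive constant, and $f-\ell=O((y-x)^2)$. Thus $w/(f-\ell)$ is not integrable at $x$. By the occupation time formula, $\int\lambda\,dt$ diverges immediately after $\tau_P$. Now~\eqref{hazard} gives $\tau_0=\tau_P$.

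Finally, this plan is not pure in a subgame starting above $y_*$. This proves the last claim of (i).
\end{proof}

The theorem leaves only the roles in $P$ unspecified. Where $\ell>f$, formula~\eqref{tie} shows that either one firm leads for sure or both use $\kappa^*$. This choice does not affect the values in the zones. Since $v_i\ge v$, the symmetric equilibrium is the worst Markov perfect equilibrium for both firms.

\begin{remark}\label{correction}
Choose the chain with one territory in every zone, always with the same owner. That firm invests on entering $K$, while its rival waits outside $P$. This is the equilibrium aimed at in~\cite[Theorem 4.1]{DS}. The investment sets there, however, are defined by comparison with hitting times of single levels only. On the unbounded zone $(e,\infty)$, with $e>0$, they consist of the $y$ such that $\ell(y)\ge\ell(x)$ for $e\le x\le y$ and $\ell(y)/y\ge\ell(x)/x$ for $x\ge y$. The tangent $T_{y_*}$ has positive slope. It also has positive intercept, since otherwise $v$ would be linear on $[0,y_*]$, and $v(e)=f(e)$ would give $v(y_*)\ge f(y_*)$. Hence both inequalities hold just left of $y_*$. At such points $\ell<v$, and investing is not a best reply. The sets must therefore be replaced by $K$.
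\end{remark}

\begin{remark}
Zones as in (iii) do occur under the hypotheses of~\cite{DS}. Let $\pi_h\downarrow\pi_l$, so that $\hat z\to\infty$ while $y_1$ stays fixed. The tangent to the transformed copying payoff at any fixed $y>y_1$ eventually dominates the innovation payoff, so $y_2\to\infty$. For $\xi$ large, depending on $\pi_h$, the interval $[y_1,y_2]$ lies in a bounded zone. If $v$ were affine there, then $c(y)\le v(y)\le f(y_1)+yf(y_2)/y_2$ on $[y_1,y_2]$. This fails at a large fixed $y$, because $f(y_1)$ stays bounded and $f(y_2)/y_2\to0$.
\end{remark}

\section{Conclusion}\label{concl}

For all parameters in~\eqref{param}, the game of~\cite{DS} has a single symmetric equilibrium, which combines attrition on $K$ with preemption on at most three intervals. Up to the roles in the preemption region, every other Markov perfect equilibrium is obtained by placing a chain in one or more zones. The corrected equilibrium of~\cite{DS} uses the shortest chains. Bounded zones with attrition have chains of all finite lengths, and the unbounded zone has a continuum of infinite ones. By~\eqref{asy}, the waiting firm's rent at the thresholds of an infinite chain tends to zero if $\alpha>\sigma^2/4$, to a positive limit if $\alpha=\sigma^2/4$, and to infinity if $\alpha<\sigma^2/4$. We have not determined how many chains of a given length a bounded zone can have, and we have not classified equilibria which are neither symmetric nor Markov.

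\end{document}
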